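\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Separable sum rules of the Kurdyka-\L ojasiewicz property without concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
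The known separable sum rules for the Kurdyka-\L ojasiewicz (KL) property require concave desingularizing functions. We determine what remains without concavity. A separable sum of two $C^\infty$ KL functions need not be KL. There is nevertheless a largest class of KL functions that contains the concave KL functions and is closed under separable sums, and we identify it. We also find, for all $k$ and $n$, the exact range of KL exponents of $g$ for which $f(x)+g(y)$ is KL whenever $f$ is a $C^k$ KL function on $\R^n$. For instance, when $n\geq2$, adding $y^4$ always preserves the KL property if and only if $k\geq3n$.
\end{abstract}

\section{Introduction}
In what follows,
\[\R^n\text{ carries its usual inner product $\ip{\cdot}{\cdot}$ and norm $\norm{\cdot}$,}\]
and $\overline\R=(-\infty,\infty]$. We write $\B(a;r)$ for the closed ball with center $a$ and radius $r$, $\B_r=\B(0;r)$, $t_+=\max\{t,0\}$, and $|A|$ for the Lebesgue measure of a set $A$. The norm of a derivative $D^if(x)$ is its norm as a multilinear form. The separable sum of $f:\R^n\to\overline\R$ and $g:\R^m\to\overline\R$ is
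\[(f\oplus g)(x,y)=f(x)+g(y).\]
Let $\mathcal K_\eta$ be the set of continuous $\varphi:[0,\eta)\to\R_+$ with $\varphi(0)=0$ that have a continuous positive derivative on $(0,\eta)$.

\begin{defn}\label{def:KL}
A proper lsc function $f:\R^n\to\overline\R$ has the KL property at $\bar x\in\dom\partial f$ if there are a neighborhood $U$ of $\bar x$, $\eta>0$ and a desingularizing function $\varphi\in\mathcal K_\eta$ such that
\begin{equation}\label{KL}
\varphi'\big(|f(x)-f(\bar x)|\big)\cdot\dist\big(0,\partial f(x)\big)\geq1
\end{equation}
whenever $x\in U$ and $0<|f(x)-f(\bar x)|<\eta$. We say that $f$

(i) has KL exponent $\theta\in[0,1)$ if one can take $\varphi(t)=ct^{1-\theta}$;

(ii) has the concave KL property if one can take $\varphi$ concave;

(iii) has the KL property of finite type if one can choose $\varphi$ and an integer $N$ so that, for every $\lambda>0$, the set $\{t:\varphi'(t)>\lambda\}$ is a union of at most $N$ intervals.
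\end{defn}

Property (iii) is introduced here, and clearly (i)$\Rightarrow$(ii)$\Rightarrow$(iii). As in the classical \L ojasiewicz inequality, we impose \eqref{KL} on both sides of $f(\bar x)$. At a local minimizer, which is where all our counterexamples to sum rules are located, this agrees with the one-sided convention common in optimization; see also Remark~\ref{rem:max}(iii).

Concavity is not part of the inequality of Kurdyka~\cite{Kur}, of its characterizations by Bolte, Daniilidis, Ley and Mazet~\cite{BDLM}, or of its use in topology~\cite{CG}. It is commonly assumed in the analysis of algorithms, see, e.g., \cite{ABS,iPiano}, and in the calculus of the KL property. Li and Pong~\cite[Theorems 3.3 and 3.6]{LP} obtained KL exponents of separable sums and of the potential $f(x)+c\norm{x-y}^2$ of inertial methods. Further rules for exponents are given in \cite{YLP,JO}. Wang and Wang~\cite{WW}, building on \cite{WWmod}, removed the restrictions on the form and differentiability of desingularizing functions. Their separable sum rule still needs a concave desingularizing function for every summand. We know of no work on whether this last restriction can be removed.

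\emph{The aim of this paper is to decide when a separable sum of KL functions is KL, if concavity is not assumed.} Our \textbf{main contributions} are the following.
\begin{itemize}
\item Theorem~\ref{thm:max} shows that $f\oplus g$ is KL for every concave KL function $g$ if and only if $f$ is of finite type. The functions of finite type are closed under separable sums, so they form the largest class to which the separable sum rule extends.
\item Theorem~\ref{thm:smooth} shows exactly how far smoothness can replace concavity. Put
\begin{equation}\label{gamma}
\gamma(2,n)=1,\qquad\gamma(k,n)=\min\Big\{\frac12,\ \frac{n(k-3)+2}{(k-1)^2}\Big\}\quad(k\geq3).
\end{equation}
Then $f\oplus g$ is KL for every KL function $f\in C^k(\R^n)$ and every $g$ with KL exponent $\theta$ if and only if $\theta\leq1/(1+\gamma(k,n))$.
\item Corollary~\ref{cor:pot} treats the potentials $f(x)+\norm{x-y}^p$. For $n\geq2$ and $p=2,3,4,5,\dots$, the least order of smoothness which guarantees that they inherit the KL property from $f$ is $2,3,3n,4n,\dots$, respectively.
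\end{itemize}
Examples~\ref{ex:fail} and~\ref{ex:finite} show that finite type lies strictly between the concave KL property and the KL property.

Section~\ref{sec:pre} collects the facts we need and expresses the KL property through near-critical values. Section~\ref{sec:main} contains the sum rules and the examples, and Section~\ref{sec:con} concludes. The Appendix proves a covering lemma and constructs the building block of the counterexamples.

\section{Preliminaries and facts}\label{sec:pre}
A vector $v$ is a Fr\'echet subgradient of $f$ at $x\in\dom f$ if $f(z)\geq f(x)+\ip{v}{z-x}+o(\norm{z-x})$. The limiting subdifferential $\partial f(x)$ consists of the limits of Fr\'echet subgradients at points $x_i\to x$ with $f(x_i)\to f(x)$.

\begin{fact}\label{fact:sep}\emph{\cite[Proposition 10.5]{RW}}
For proper lsc $f$ and $g$, one has $\partial(f\oplus g)(x,y)=\partial f(x)\times\partial g(y)$.
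\end{fact}

\begin{fact}\label{fact:mil}\emph{\cite{Mil}}
If $P$ is a polynomial on $\R^n$ of degree at most $d$, then the number of connected components of $\{z\in\B(a;\rho):\norm{\nabla P(z)}\leq s\}$ is bounded in terms of $n$ and $d$ alone.
\end{fact}

From now on the reference point is the origin, the functions whose KL property we discuss are proper, lsc and zero there, and ``KL'' means KL at the origin. The letters $c,C$ denote positive constants that may change from line to line. For $s,r>0$, define the compact set of \emph{near-critical values}
\[A_f(s;r)=\operatorname{cl}\big\{f(x):\norm x\leq r,\ |f(x)|\leq r,\ \dist(0,\partial f(x))\leq s\big\}.\]
For compact $A\subset\R$, let $L_N(A)$ be the least measure of a union of at most $N$ compact intervals containing $A$. It is attained by deleting from the convex hull of $A$ its $N-1$ longest gaps, or all gaps if there are fewer. Here a gap is a bounded component of $\R\setminus A$.

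Part (i) of the next lemma is a dyadic form of the integrability criterion in \cite{BDLM}.

\begin{lemma}\label{lem:test}
Write $A_j=A_f(2^{-j};r)$ for $j\geq1$.

(i) The function $f$ is KL if and only if $\bigcap_jA_j\subseteq\{0\}$ and $\sum_j2^j|A_j|<\infty$ for some $r>0$.

(ii) It is of finite type if and only if $\bigcap_jA_j\subseteq\{0\}$ and $\sum_j2^jL_N(A_j)<\infty$ for some $r>0$ and some $N$.
\end{lemma}
\begin{proof}
Assume \eqref{KL}, and take $r<\eta$ with $\B_r\subseteq U$. Then
\[A_j\subseteq T_j:=\{0\}\cup\{t:0<|t|\leq r,\ \varphi'(|t|)>2^{j-1}\}.\]
We have $\bigcap_jT_j=\{0\}$ and $\sum_j2^j|T_j|\leq8\varphi(r)$. In the finite type case, $T_j$ is a union of boundedly many intervals. This proves necessity in both parts.

For sufficiency, suppose that $E_j\supseteq A_j$ are decreasing compact sets, symmetric about $0$, with $\bigcap_jE_j\subseteq\{0\}$ and $\sum_j2^j|E_j|<\infty$. Choose $\delta_j\downarrow0$ with $|E_j+[-\delta_j,\delta_j]|\leq|E_j|+4^{-j}$, and put
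\[h(t)=\max\Big\{2,\ \sup_j2^{j+1}\big(1-\dist(t,E_j)/\delta_j\big)_+\Big\}\qquad(t>0).\]
The supremum locally involves finitely many terms, so $h$ is continuous. It is also integrable on $(0,r)$. If $\norm x\leq r$ and $0<|f(x)|<r$, then $d=\dist(0,\partial f(x))$ is positive. Either $d>1/2$, or $2^{-j-1}<d\leq2^{-j}$ and $f(x)\in E_j$ for some $j$. In both cases $h(|f(x)|)d\geq1$. Thus $\varphi(t)=\int_0^th$ is a desingularizing function. Taking $E_j=A_j\cup(-A_j)$ proves (i).

For (ii), obtain $A_j'$ from $A_j$ by filling every gap of length at most $L_N(A_j)$. An optimal cover contains all but at most $N-1$ gaps. Hence $A_j'$ has at most $N$ components and $|A_j'|\leq NL_N(A_j)$. The sets $A_j'$ decrease, since both $A_j$ and $L_N(A_j)$ do. Take $E_j=A_j'\cup(-A_j')$. Given $\lambda\geq2$, let $j_0$ be the first index with $2^{j_0+1}>\lambda$. Then $\{h>\lambda\}$ is the positive part of a union of sets $E_j+(-a_j,a_j)$, where $j\geq j_0$ and $a_j>0$. Each component of this union contains a component of $E_{j_0}$, so there are at most $2N$ of them.
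\end{proof}

\begin{lemma}\label{lem:sum}
For every $r>0$ there is $r'>0$ such that, for all $s>0$,
\[A_{f\oplus g}(s;r')\subseteq A_f(s;r)+A_g(s;r)\subseteq A_{f\oplus g}(2s;2r).\]
\end{lemma}
\begin{proof}
By lower semicontinuity, choose $r'\leq r/2$ so that $f,g\geq-r/2$ on the balls of radius $r'$. On these balls, $|f(x)+g(y)|\leq r'$ implies $|f(x)|,|g(y)|\leq r$. Both inclusions now follow from Fact~\ref{fact:sep}.
\end{proof}

\section{Separable sum rules of the Kurdyka-\L ojasiewicz property}\label{sec:main}
Our first result requires no smoothness or continuity.

\begin{theorem}\label{thm:max}
The following are equivalent.

(a) The function $f$ is of finite type.

(b) The sum $f\oplus g$ is of finite type for every $g$ of finite type.

(c) The sum $f\oplus g$ is KL for every concave KL function $g$.

(d) The sum $f\oplus g$ is KL for every even convex $g\in C^\infty(\R)$ whose only minimizer is $0$.
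\end{theorem}
\begin{proof}
Since $L_{NN'}(A+A')\leq N'L_N(A)+NL_{N'}(A')$, Lemmas~\ref{lem:test} and~\ref{lem:sum} give (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(c) is clear. A function $g$ as in (d) has the concave desingularizing function $(g|_{\R_+})^{-1}$, so (c)$\Rightarrow$(d).

Assume (d). As $0\in A_g(s;r)$, the same lemmas show that $f$ is KL. Suppose that $f$ is not of finite type, and put $A^m_j=A_f(2^{-j};1/m)$. For every large $m$, Lemma~\ref{lem:test} gives $\sum_j2^jL_{2^m}(A_j^m)=\infty$. We may therefore choose pairwise disjoint finite sets $J_m$ of indices, and numbers $l_j$, such that
\[0\leq l_j\leq L_{2^m}(A_j^m)\quad(j\in J_m),\qquad\sum_{j\in J_m}2^jl_j=1.\]
Set $b_j=2^{-m}l_j$ for $j\in J_m$ and $b_j=0$ for all other $j$. Then $\sum_j2^jb_j<\infty$. Moreover,
\begin{equation}\label{thicken}
|A_j^m+[0,b_j]|\geq l_j\qquad(j\in J_m).
\end{equation}
Indeed, every component of this set has length at least $b_j$. If there are at least $2^m$ components, \eqref{thicken} follows. Otherwise the set is an admissible cover in the definition of $L_{2^m}(A_j^m)$.

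We now construct $g$. Let $d_j=2^{j+1}b_j+j^{-2}$ and $y_j=\sum_{i\geq j}d_i$. Fix a smooth nondecreasing $\omega$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $g$ be even, with $g(0)=0$, $g'=1/2$ on $[y_1,\infty)$, and
\[g'(y)=2^{-j-1}\Big(1+\omega\Big(\frac{y-y_{j+1}}{d_j}\Big)\Big)\qquad(y_{j+1}\leq y\leq y_j).\]
On this interval $g^{(i+1)}=O(2^{-j}j^{2i})$ for each $i\geq0$. Hence $g$ is $C^\infty$, and it is as in (d). Since $g(y_j)\geq b_j$ and $g'\leq2^{-j}$ on $[0,y_j]$, for each $r>0$ we have $[0,b_j]\subseteq A_g(2^{-j};r)$ when $j$ is large. By \eqref{thicken} and Lemma~\ref{lem:sum},
\[\sum_{j\in J_m}2^j|A_{f\oplus g}(2^{1-j};2r)|\geq1\quad\text{for all large }m.\]
Thus $f\oplus g$ is not KL, a contradiction.
\end{proof}

\begin{remark}\label{rem:max}
(i) By Theorem~\ref{thm:max}, any class of KL functions that contains the concave KL functions and is closed under $\oplus$ consists of functions of finite type.

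(ii) The other three operations in \cite{WW} also preserve finite type, under the structural hypotheses made there. For suitable radii, the subgradient estimates of that paper give $A_{\min f_i}(s)\subseteq\bigcup_iA_{f_i}(s)$ (over the active indices), $A_{\sum f_i}(s)\subseteq\sum_iA_{f_i}(Cs)$ and $A_{g\circ F}(s)\subseteq A_g(Cs)$. Lemma~\ref{lem:test}(ii) then applies.

(iii) If \eqref{KL} is imposed only above $f(\bar x)$ and arbitrary reference points are allowed, then (c) forces concavity for a degenerate reason. Let $g$ be even, with $-g$ equal to the Cantor function on $\R_+$. Then $g$ satisfies the one-sided inequality vacuously, and $0\in\partial g(y)$ for all $y$. A one-sided desingularizing function $\varphi$ of $f\oplus g$ therefore satisfies $\varphi'(t)\dist(0,\partial f(x))\geq1$ for all $0<t\leq f(x)$, when $x$ and $f(x)$ are small. So $t\mapsto\max\{1,\inf_{(0,t]}\varphi'\}$ is the derivative of a concave one-sided desingularizing function of $f$.
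\end{remark}

We turn to smooth functions. Fix integers $k\geq2$ and $n\geq1$, and let $\gamma=\gamma(k,n)$. To a gradient level $\eps\in(0,1)$ we attach three lengths:
\begin{equation}\label{scales}
\ell=\eps^\gamma,\qquad\rho=\eps^{1/(k-1)},\qquad w=\eps^{(k+1-2n)_+/(k-1)^2}.
\end{equation}
The identity $(k-1)^2-2(n(k-3)+2)=(k-3)(k+1-2n)$ shows that $\gamma<1/2$ exactly when $k>\max\{3,2n-1\}$. For $k\geq3$, comparing exponents gives
\begin{equation}\label{rel}
\rho\leq w,\qquad w^{k-3}\ell^2=\eps,\qquad w\rho^{n-1}\leq\ell,
\end{equation}
with equality in the last relation if $k\geq2n-1$.

By Lemma~\ref{lem:sum}, adding a function with a KL exponent thickens every component of $A_f$, so we must count the components. The next lemma shows that a component cannot be short unless a third derivative is large.

\begin{lemma}\label{lem:long}
Let $f\in C^3(\R^n)$, let $\eps,\ell>0$ be arbitrary, let $\varphi\in\mathcal K_\eta$, and let $B$ be a closed ball. Let $K$ be a component of $\{z\in B:\norm{\nabla f(z)}\leq4\eps\}$ on which
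\[\norm{D^3f}\leq\eps/\ell^2,\qquad0<f<\eta,\qquad\varphi'(f)\norm{\nabla f}\geq1.\]
Suppose that $K$ contains a point $x$ with $\norm{\nabla f(x)}\leq\eps$ and $\dist(x,\R^n\setminus B)>\ell+2\max_K\varphi\circ f$. Then $|f(K)|\geq\eps\ell/768$.
\end{lemma}
\begin{proof}
Replacing $f$ by $f(\ell\,\cdot)/(\eps\ell)$ and $\varphi$ by $\varphi(\eps\ell\,\cdot)/\ell$, we may assume $\eps=\ell=1$. Write $u=\nabla f$, $H=\nabla^2f$ and $R=\frac12+2\max_K\varphi\circ f$. Note that $u\neq0$ on $K$, that $f(K)$ is an interval, and that a point of $K\cap\operatorname{int}B$ with $\norm u<4$ is interior to $K$. Suppose that $|f(K)|<1/768$.

\textbf{Step 1: a spectral gap.} Let $z\in K\cap\B(x;R)$ satisfy $\norm{u(z)}\leq2$, and let $e$ be a unit vector with $\norm{H(z)e}\leq16$. For $|t|\leq1/16$, Taylor's formula gives $\norm{u(z+te)}\leq3+1/512<4$ as long as $[z,z+te]\subseteq K$. By continuity, all these segments lie in $K$. Put $a=\ip{u(z)}e$ and $b=\ip{H(z)e}e$, and choose $t=\pm1/16$ with $tab\geq0$. If $|a|\geq1$ or $|b|\geq1$, then
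\[|f(z+te)-f(z)|\geq t^2/2-|t|^3/6\geq t^2/3=1/768,\]
which is excluded. Taking for $e$ an eigenvector, or $u/\norm u$, we find that at every such $z$,
\begin{equation}\label{gap}
\begin{gathered}
H\text{ has no eigenvalue of modulus in }[1,16],\\
\norm{Hu}\leq2\norm u\ \Rightarrow\ \norm u<1.
\end{gathered}
\end{equation}

\textbf{Step 2: two minimizations.} Let $z_0$ minimize $\norm{u(z)}+2\norm{z-x}$ over $K$. Then $\norm{u(z_0)}\leq1$ and $\norm{z_0-x}\leq1/2$, so $z_0$ is interior to $K$. The gradient of $\norm u$ is $Hu/\norm u$. Hence $z_0$ belongs to the compact set
\[\Sigma=\{z\in K:\norm u\leq2,\ \Theta\leq0\},\qquad\Theta=\tfrac12\big(\norm{Hu}^2-4\norm u^2\big).\]
Let $z_1$ minimize $\Psi(z)=\varphi(f(z))+\frac12\norm{z-z_0}$ over $\Sigma$. Then $\norm{z_1-x}\leq R$, so \eqref{gap} holds at $z_1$. In particular $\norm{u(z_1)}<1$, and near $z_1$ the set $\Sigma$ coincides with $\{\Theta\leq0\}$.

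\textbf{Step 3: a feasible descent direction.} At $z_1$ write $u=u_0+u_1$, where $u_0$ and $u_1$ lie in the spectral subspaces of $H$ for the eigenvalues of modulus less than $1$ and greater than $16$, respectively. From $16\norm{u_1}\leq\norm{Hu}\leq2\norm u$ we get $\norm{u_1}\leq\norm u/8$. Inverting $H$ on the second subspace, put
\[v=-u_0-16H^{-1}u_1,\qquad\text{so that}\quad\norm{v+u}\leq\norm u/4.\]
The one-sided derivative of $\Psi$ in the direction $v$ is at most
\[-\tfrac34\varphi'(f)\norm u^2+\tfrac58\norm u\leq-\tfrac18\norm u<0.\]
Minimality therefore forces $\Theta(z_1)=0$, that is,
\[\ip{(H^2-4)u_1}{u_1}=\ip{(4-H^2)u_0}{u_0}.\]
The right side is at least $3\norm{u_0}^2\geq2\norm u^2$. Consequently
\begin{align*}
D\Theta(z_1)v&=D^3f[v,u,Hu]+\ip{(4-H^2)u_0}{Hu_0}-16\ip{(H^2-4)u_1}{u_1}\\
&\leq\big(\tfrac52+4-32\big)\norm u^2<0.
\end{align*}
Thus $z_1+tv\in\Sigma$ and $\Psi(z_1+tv)<\Psi(z_1)$ for small $t>0$, a contradiction.
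\end{proof}

The count below approximates $f$ by Taylor polynomials on small balls, as in Yomdin's quantitative Sard theorem~\cite{Yom}. It also uses a decomposition at a variable scale, of the kind used by Fefferman and Phong~\cite{FP}.

\begin{proposition}\label{prop:count}
Let $f\in C^k(\R^n)$ be KL, with $\norm{D^if}\leq1$ for $1\leq i\leq k$. Then, for all small $r>0$,
\[\sum_j2^j\big|A_f(2^{-j};r)+[0,2^{-j(1+\gamma)}]\big|<\infty.\]
\end{proposition}
\begin{proof}
Take $r$ with $4r<\eta$ and $\B_{4r}\subseteq U$. Since $|f(z)|\leq\norm z$, the set $A_f(s;r)$ is simply the image of $\{z\in\B_r:\norm{\nabla f(z)}\leq s\}$, and likewise for $4r$. Let $j$ be large and $\eps=2^{-j}$. Let $\ell,\rho,w$ be as in \eqref{scales}; we add the subscript $j$ when summing. Put $A_j^+=A_f(8\eps;4r)$. By the proof of Lemma~\ref{lem:test}, $\sum_j2^j|A_j^+|<\infty$, and $A_j^+$ eventually lies in any given neighborhood of $0$.

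Let $\mathcal I_j$ be the family of components of $A_j^+$ that meet $A_f(\eps;r)$ and do not contain $0$. The $j$th term of the series is at most $2^j|A_j^+|+(1+\#\mathcal I_j)\ell$. Call $I\in\mathcal I_j$ \emph{long} if $|I|\geq\eps\ell/768$, and \emph{short} otherwise. There are at most $768\cdot2^j|A_j^+|/\ell$ long components. If $N_j$ is the number of short ones, it remains to prove
\begin{equation}\label{short}
\sum_jN_j\ell_j<\infty.
\end{equation}
Given $I\in\mathcal I_j$, pick $x\in\B_r$ with $\norm{\nabla f(x)}\leq\eps$ and $f(x)\in I$. Let $K$ be the component of $\{z\in\B_{3r}:\norm{\nabla f(z)}\leq4\eps\}$ containing $x$. Then $f(K)\subseteq I$, so $f$ has constant nonzero sign on $K$.

\textbf{Case 1: $k=2$.} Since $0\notin K$, the set $K$ is not relatively open in $\B_{3r}$. So it contains a point $z$ with $\norm{\nabla f(z)}=4\eps$. On the segment of length $\eps$ from $z$ in the direction of $\nabla f(z)$, the gradient has norm at most $5\eps$ and $f$ increases by at least $3\eps^2$. Thus $I$ is long, and $N_j=0$.

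\textbf{Case 2: $\gamma=1/2$.} Here $\eps/\ell^2=1$. Lemma~\ref{lem:long}, applied to $f$ or $-f$, gives $N_j=0$.

\textbf{Case 3: $\gamma<1/2$.} Here $k>3$, $w\rho^{n-1}=\ell$, and $w_j$ decays geometrically. Define
\[W(z)=\max_{1\leq i<k}\norm{D^if(z)}^{1/(k-i)}\in[0,1].\]
If $I$ is short, then by Lemma~\ref{lem:long} and \eqref{rel} the set $K$ contains a point where $\norm{D^3f}>w^{k-3}$. Hence $I$ meets $f(Z_j)$, where
\[Z_j=\{z\in\B_{3r}:\norm{\nabla f(z)}\leq4\eps,\ W(z)\geq w\}.\]
Let $M_j$ be the least number of balls of radius $\rho$ that cover $Z_j$. Each ball $B$ of a minimal cover lies in $\B_{4r}$. The Taylor polynomial $P$ of $f$ of degree $k-1$ at its center satisfies $\norm{\nabla f-\nabla P}\leq\rho^{k-1}=\eps$ on $B$. Therefore
\[Z_j\cap B\subseteq\{z\in B:\norm{\nabla P(z)}\leq5\eps\}\subseteq\{z\in B:\norm{\nabla f(z)}\leq6\eps\}.\]
The function $f$ maps each component of the middle set into a single component of $A_j^+$. Fact~\ref{fact:mil} gives $N_j\leq CM_j$.

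We now estimate $M_j$. Taylor's formula yields
\begin{equation}\label{Wlip}
\norm{D^if(z+h)}\leq(W(z)+\norm h)^{k-i}\qquad(1\leq i\leq k),
\end{equation}
so $W$ is $1$-Lipschitz. Let $r_0$ be given by Lemma~\ref{lem:cover} for $m=k-1$ and $M=2^{k-1}$. By Vitali's covering lemma, $\{z\in\B_{3r}:W(z)>0\}$ is covered by balls $B_\nu=\B(z_\nu;r_0W_\nu)$, with $z_\nu$ in that set and $W_\nu=W(z_\nu)$, whose concentric fifths are disjoint. In particular, $\sum_\nu W_\nu^n<\infty$. This cover does not depend on $j$.

For each $\nu$, choose $i$ attaining the maximum in $W(z_\nu)$ and a unit vector $e$ with $\norm{D^{i-1}\partial_ef(z_\nu)}=\norm{D^if(z_\nu)}$. By \eqref{Wlip}, Lemma~\ref{lem:cover} applies to
\[u(h)=W_\nu^{1-k}\,\partial_ef(z_\nu+W_\nu h).\]
If $B_\nu$ meets $Z_j$, then $W_\nu\geq w/2$, so $\delta=\rho/W_\nu\leq2$. At the points corresponding to $Z_j$ we have $|u|\leq4\delta^{k-1}$. Hence $Z_j\cap B_\nu$ is covered by $C(W_\nu/\rho)^{n-1}$ balls of radius $\rho$. Altogether,
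\[\sum_jM_j\ell_j=\sum_jM_jw_j\rho_j^{n-1}\leq C\sum_\nu W_\nu^{n-1}\sum_{j:\,w_j\leq2W_\nu}w_j\leq C\sum_\nu W_\nu^n<\infty,\]
which proves \eqref{short}.
\end{proof}

\begin{theorem}\label{thm:smooth}
Let $k\geq2$, $n\geq1$, $\theta\in[0,1)$ and $p=1/(1-\theta)$, and let $\gamma$ be given by \eqref{gamma}. The following are equivalent.

(a) $\theta\leq1/(1+\gamma)$, that is, $p\leq1+1/\gamma$.

(b) The sum $f\oplus g$ is KL whenever $f\in C^k(\R^n)$ is KL and $g$ is a proper lsc function with KL exponent $\theta$.

(c) The function $f(x)+|y|^p$ is KL whenever $f\in C^k(\R^n)$ is KL, nonnegative, and has no critical point other than $0$.
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). After cutting $f$ off away from the origin and multiplying $f$ and $g$ by a constant, we may apply Proposition~\ref{prop:count}. The function $g$ also has KL exponent $1/(1+\gamma)$. So $A_g(s;r)\subseteq[-Cs^{1+\gamma},Cs^{1+\gamma}]$ for small $r$, and this interval is covered by boundedly many translates of $[0,s^{1+\gamma}]$. Lemmas~\ref{lem:sum} and~\ref{lem:test}(i) show that $f\oplus g$ is KL.

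(b)$\Rightarrow$(c) holds because $|y|^p$ has KL exponent $\theta$.

(c)$\Rightarrow$(a). Suppose that $\theta(1+\gamma)>1$. We insert the blocks of Lemma~\ref{lem:block} into a radial function. For $m\geq1$ put $r_m=2^{-m}$, $d_m=r_m/32$ and $J_m=[r_m-4d_m,r_m+4d_m]$. These intervals are disjoint. On $\{x_n>0\}$ consider the chart
\[\Xi_m(x)=d_m^{-1}\big(x_1,\dots,x_{n-1},\norm x-r_m\big).\]
It maps a set $V_m\subseteq\{x:\norm x\in J_m\}$ diffeomorphically onto $\B_4$. By scaling, the singular values of $d_mD\Xi_m$ on $V_m$ lie in an interval $[c,C]$ independent of $m$.

Choose a smooth $\psi\geq0$ on $\R$ with zero set $(-\infty,0]\cup\bigcup_mJ_m$ and with $\psi=1$ on $[1,\infty)$. Choose smooth $\chi_m\geq0$ with disjoint compact supports in $(0,1)$ and $\chi_m=1$ on $J_m$. Let $F_m,\mu_m$ be given by Lemma~\ref{lem:block} for a parameter $\eps_m$, and define
\begin{align*}
h(r)&=\int_0^r\Big(\psi+\sum_m\delta_m\mu_m\chi_m\Big),\\
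f(x)&=h(\norm x)+\sum_m\delta_md_m\,(F_m-\mu_mz_n)\circ\Xi_m(x).
\end{align*}
The $m$th term of the last series is extended by zero outside $V_m$. The bounds in Lemma~\ref{lem:block}(i) are uniform in $\eps$. So we can fix $\delta_m\in(0,1]$, \emph{before choosing} $\eps_m$, so small that both series converge in $C^k$ as functions of $x$. As $\psi$ is flat at $0$, we get $f\in C^k(\R^n)$.

We have $h'>0$ on $(0,\infty)$, and
\[f=h(r_m)+\delta_md_m\,F_m\circ\Xi_m\quad\text{on }V_m.\]
Thus $f$ has no critical point other than $0$. Being coercive, $f$ attains its minimum $0$ there. In the notation of Lemma~\ref{lem:block},
\[A_f(s;1)\subseteq h\big(\{r\in[0,1]:h'(r)\leq s\}\big)\cup\bigcup_m\big(h(r_m)+\delta_md_m\,\mathcal A_{F_m}(Cs/\delta_m)\big).\]
Fubini's theorem and Lemma~\ref{lem:block}(ii) give
\[\int_0^\infty\frac{|A_f(s;1)|}{s^2}\,ds\leq\int_0^1h'(r)\int_{h'(r)}^\infty\frac{ds}{s^2}\,dr+C\sum_md_m<\infty.\]
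Since $A_f(s;1)$ increases with $s$, Lemma~\ref{lem:test}(i) shows that $f$ is KL for every choice of $(\eps_m)$.

Put $v_m=\eps_m^{1+\gamma}$. By Lemma~\ref{lem:block}(iii), $V_m$ contains at least $c\eps_m^{-\gamma}$ points where $\norm{\nabla f}\leq Cv_m$ and whose values differ pairwise by at least $\delta_md_mv_m$. Pair each of them with all $y\geq0$ such that $y^p\leq\delta_md_mv_m$. For these $y$ we have $py^{p-1}\leq pv_m^\theta$. So, with $s_m=Cv_m^\theta$, for every $r>0$ and all large $m$,
\[\frac{|A_{f\oplus|\cdot|^p}(s_m;r)|}{s_m}\geq c\,\delta_md_m\,\eps_m^{1-\theta(1+\gamma)}.\]
Choose $\eps_m\to0$ so that the right side tends to infinity. A KL function satisfies $|A(s;r)|=o(s)$ for some $r$, by Lemma~\ref{lem:test}(i). Hence $f(x)+|y|^p$ is not KL.
\end{proof}

\begin{remark}\label{rem:smooth}
(i) Applying Yomdin's argument directly, with $C\rho^{-n}$ balls, yields only the range $p<1+(k-1)/n$. The true range contains $p\leq3$ in every dimension once $k\geq3$. The length $\eps^{3/2}$ responsible for this is familiar from cubic regularization~\cite{NP}. Lemma~\ref{lem:long} obtains such a change of value within one connected set of small gradients, even where the Hessian has large negative eigenvalues.

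(ii) For $k=1$, statement (c) fails for every $p>1$. Indeed, Case~1 in the proof of Lemma~\ref{lem:block} then works with $\rho=\ell=\eps^\gamma$ for any $\gamma>0$, and the gluing is unchanged.
\end{remark}

\begin{corollary}\label{cor:pot}
Let $p\geq2$ and $k\geq1$ be integers. The potential $f(x)+\norm{x-y}^p$ is KL for every KL function $f\in C^k(\R^n)$ if and only if
\[k\geq\begin{cases}p,&\text{if }n=1\text{ or }p\leq3;\\ n(p-1),&\text{if }n\geq2\text{ and }p\geq4.\end{cases}\]
\end{corollary}
\begin{proof}
A linear change of variables turns the potential into $f\oplus\norm\cdot^p$, and $\norm\cdot^p$ has the same near-critical values as $|\cdot|^p$. By Theorem~\ref{thm:smooth} and Remark~\ref{rem:smooth}(ii), the condition is that $k\geq2$ and $q\gamma\leq1$, where $q=p-1$. This settles $p\leq3$, and also $n=1$, where $\gamma=1/(k-1)$. For $q\geq3$ the condition reads $k>3$ and $(k-3)(k+1-qn)\geq2q-4$. It forces $k\geq qn$, and for $n\geq2$ it holds whenever $k\geq qn$.
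\end{proof}

We close the section with two examples. By Theorem~\ref{thm:smooth}, a $C^\infty$ KL function may be added to any function with a KL exponent. The first example shows that the concave KL property cannot replace the exponent.

\begin{example}\label{ex:fail}
Let
\[f(x)=\int_0^{|x|}e^{-1/t}\big(\sin^2(1/t)+e^{-1/t^2}\big)\,dt,\qquad g(y)=e^{-1/y^2},\quad g(0)=0.\]
Both functions are $C^\infty$, $f$ is KL and $g$ is concave KL, but $f\oplus g$ is not KL. In particular, $f$ is not of finite type.
\end{example}
\begin{proof}
The inverses of $f|_{\R_+}$ and $g|_{\R_+}$ are desingularizing functions, and $g$ is convex near $0$. At $x_i=1/(\pi i)$ we have $f'(x_i)\leq e^{-\pi^2i^2}$, and $f(x_i)-f(x_{i+1})\geq e^{-4i}$ for large $i$. So, for fixed $r$ and large $j$, the values $f(x_i)$ with $\sqrt j\leq i\leq j/6$ lie in $A_f(2^{-j};r)$ and are $2^{-j}$-separated. Let $y_j\downarrow0$ solve $g'(y_j)=2^{-j}$. Then $y_j^{-2}\sim j\ln2$, and $A_g(2^{-j};r)$ is an interval of length $g(y_j)=2^{-j-1}y_j^3$. Therefore $2^j|A_f(2^{-j};r)+A_g(2^{-j};r)|\geq cj^{-1/2}$, which is not summable.
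\end{proof}

\begin{example}\label{ex:finite}
Let $x_1=1/2$ and $x_{i+1}=x_i^3$. Let $f\in C^1(\R)$ be even with $f(0)=0$, where $f'(x_i/2)=x_i$, $f'(x_i)=x_{i+1}$, and $f'$ is affine between consecutive nodes and constant beyond $x_1$. Then $f$ is of finite type but is not concave KL.
\end{example}
\begin{proof}
For $x_{i+1}<s\leq x_i$, the set $\{x\in(0,x_1):f'(x)<s\}$ consists of an interval starting at $0$ and an interval adjacent to or containing $x_i$. For $s>x_1$ it is $(0,x_1)$. So $(f|_{\R_+})^{-1}$ satisfies Definition~\ref{def:KL}(iii) with $N=2$. A concave desingularizing function $\varphi$ would give
\[f(x)/f'(x)\leq f(x)\varphi'(f(x))\leq\varphi(f(x))\to0\quad\text{as }x\downarrow0.\]
However, $f(x_i)\geq x_i^2/4$ and $f'(x_i)=x_i^3$.
\end{proof}

\section{Conclusion}\label{sec:con}
Concavity cannot simply be dropped from the separable sum rule. It can be weakened to finite type, and no further. When one summand has a KL exponent, concavity for the other can be replaced by smoothness, and \eqref{gamma} gives the exact amount needed. Two questions remain open.
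\begin{itemize}
\item Our counterexamples add a power or a convex function. We do not know a description, in terms of desingularizing functions, of those $f$ for which all the sums $f\oplus\dots\oplus f$ are KL.
\item The range $p\leq3$ for $C^3$ functions does not depend on the dimension. It would be interesting to know whether it persists in Hilbert spaces, where the compactness used in Lemma~\ref{lem:long} is unavailable.
\end{itemize}

\appendix
\section*{Appendix}
\section{A supplementary covering lemma}
The following estimate is related to Yomdin's bound on the measure of the zero set of a smooth function~\cite{Yom2}. We need covering numbers of a sublevel set, so we give a proof.

\begin{lemma}\label{lem:cover}
Given $m,n\geq1$ and $M\geq1$, there are $r_0\in(0,1/2)$ and $C$ with the following property. Let $u\in C^m(\B_1)$ satisfy $\norm{D^lu}\leq M$ for $0\leq l\leq m$, and $\norm{D^iu(0)}\geq1$ for some $0\leq i<m$. Then, for $0<\delta\leq2$, the set $Z=\{z\in\B_{r_0}:|u(z)|\leq M\delta^m\}$ is covered by $C\delta^{1-n}$ balls of radius $\delta$.
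\end{lemma}
\begin{proof}
All constants depend only on $m,n,M$, and it suffices to treat small $\delta$. If $i=0$, then $Z$ is empty for small $r_0$ and $\delta$. Let $i\geq1$. By polarization, $|\partial_e^iu(0)|\geq c$ for all unit vectors $e$ in a spherical cap of fixed size. Hence there are unit vectors $v_1,\dots,v_n$ and a radius $r_0$ such that $|\partial_{v_l}^iu|\geq c$ on $\B_{2r_0}$ for each $l$, and $\max_l|\ip a{v_l}|\geq c\norm a$ for all $a\in\R^n$.

We claim that, for large $\lambda$,
\begin{equation}\label{weak}
\big|\{z\in\B_{2r_0}:\norm{\nabla u(z)}>\lambda|u(z)|\}\big|\leq C/\lambda.
\end{equation}
By Fubini's theorem, it suffices to show $|\{|\psi'|>\lambda|\psi|\}|\leq C/\lambda$ for the restriction $\psi$ of $u$ to a chord parallel to some $v_l$. We have $|\psi^{(i)}|\geq c$ and $|\psi^{(i+1)}|\leq M$. So, for large $\lambda$, Rolle's theorem shows that each of $\psi$ and $\psi'\pm\lambda\psi$ has at most $i$ zeros. These zeros cut the chord into at most $3i+1$ intervals. Let $J$ be one on whose interior $|\psi'|>\lambda|\psi|$. There $\ln|\psi|$ is monotone with slope of modulus greater than $\lambda$, so one half $J'$ of $J$ satisfies
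\[\sup_J|\psi|\geq e^{\lambda|J|/2}\sup_{J'}|\psi|.\]
The divided difference of order $i$ at equally spaced nodes of $J'$ gives $|J|^i\leq C\sup_{J'}|\psi|$. Lagrange interpolation at $i$ of these nodes then gives
\[\sup_J|\psi|\leq C\sup_{J'}|\psi|+M|J|^i\leq C\sup_{J'}|\psi|.\]
Thus $|J|\leq C/\lambda$, and \eqref{weak} follows.

Now let $z\in Z$, $B=\B(z;\delta/2)$ and $G=\max_B\norm{\nabla u}$. Compare $\nabla u$ with its Taylor polynomial of degree $i-1$, and use the equivalence of norms on polynomials of bounded degree. This gives
\[\delta^l\norm{D^{l+1}u}\leq C(G+\delta^i)\quad\text{on }B\qquad(0\leq l\leq i).\]
Taking $l=i-1$ yields $G\geq c\delta^{i-1}$ for small $\delta$. Taking $l=1$ then yields $\norm{D^2u}\leq CG/\delta$. So $\norm{\nabla u}\geq G/2$ on a subset of $B$ of measure at least $c\delta^n$, while $|u|\leq M\delta^m+\delta G\leq C\delta G$ on $B$. This subset lies in the set in \eqref{weak} with $\lambda=c/\delta$. Hence a maximal $\delta$-separated subset of $Z$ has at most $C\delta^{1-n}$ points.
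\end{proof}

\section{The building block of the counterexamples}
\begin{lemma}\label{lem:block}
Let $k\geq2$, $n\geq1$ and $\gamma=\gamma(k,n)$. There are $c,C>0$ such that, for every small $\eps>0$, there exist $\mu\in(0,2]$ and $F\in C^k(\R^n)$ without critical points that satisfy the following.

(i) The function $F-\mu z_n$ is supported in $\B_3$ and has $C^k$ norm at most $C$.

(ii) The sets $\mathcal A_F(s)=F(\{z\in\B_3:\norm{\nabla F(z)}\leq s\})$ satisfy $\int_0^\infty|\mathcal A_F(s)|s^{-2}ds\leq C$.

(iii) There are at least $c\eps^{-\gamma}$ points of $\B_3$ at which $\norm{\nabla F}=\eps^{1+\gamma}$ and whose values differ pairwise by at least $\eps^{1+\gamma}$.
\end{lemma}
\begin{proof}
We use the lengths \eqref{scales}, with $\ell\leq1/8$, and first describe a local modification. Let $e$ be a unit vector, and write $\xi=te+y$ with $y\perp e$. Let $L(\xi)=t+\ip by$, where $\norm b\leq1$. Fix a smooth even $\zeta$, nonincreasing on $\R_+$, that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Put
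\[\Lambda(\xi)=L(\xi)+\zeta(t)\zeta(4\norm y)\big(t(\ell+\norm\xi^2)-L(\xi)\big).\]
Then $\Lambda-L$ is supported in the interior of $\B_1$. Where $\zeta'(t)\zeta(4\norm y)\neq0$, the number $t(1-\ell-\norm\xi^2)+\ip by$ has the sign of $t$. So the term of $\partial_e\Lambda$ containing $\zeta'(t)$ is nonnegative, and
\[\partial_e\Lambda\geq\min\{1,\ell+\norm\xi^2\}>0.\]
On $\B_{1/16}$ we have $\Lambda=t(\ell+\norm\xi^2)$. Hence $\Lambda(0)=0$, $\nabla\Lambda(0)=\ell e$, and
\begin{equation}\label{dent}
\partial_e\Lambda\leq2^{-8}\quad\Rightarrow\quad t^2\leq\partial_e\Lambda\ \text{ and }\ |\Lambda|\leq|t|\,\partial_e\Lambda.
\end{equation}
If a function $P$ equals $P(a)+L(z-a)$ on $\B(a;\rho)$, then \emph{denting} $P$ at $a$ in the direction $e$ means replacing it on this ball by $P(a)+\rho\Lambda((z-a)/\rho)$. Since $\eps\rho^{1-k}=1$, disjoint dents change $\eps P$ by a function of bounded $C^k$ norm.

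\textbf{Case 1: $n=1$ or $k=2$.} Here $\ell=\rho$. Dent $P(z)=z_n$ in the direction $e_n$ at the points $a_i=3i\rho e_n$, $1\leq i\leq1/(3\rho)$. Call the result $\tilde P$, and put $F=\eps\tilde P$ and $\mu=\eps$. Then $\partial_nF>0$, and (i) and (iii) hold. Let $s\leq2^{-8}\eps$. By \eqref{dent}, every value in $\mathcal A_F(s)$ lies within $\rho s\sqrt{s/\eps}$ of some $F(a_i)$. Therefore
\begin{equation}\label{small}
|\mathcal A_F(s)|\leq Cs\sqrt{s/\eps}\qquad(0<s\leq2^{-8}\eps).
\end{equation}
For larger $s$ we have $|\mathcal A_F(s)|\leq C\eps$, and (ii) follows.

\textbf{Case 2: $n\geq2$ and $k\geq3$.} Now we place the dents on parallel hyperplanes across which $F$ has a cubic inflection. Besides \eqref{rel}, we have $\rho/w\to0$ and $\eps/w^k\to0$ as $\eps\to0$, because $(k+1-2n)_+\leq k-3$ and $k(k-3)<(k-1)^2$.

\emph{Construction.} Fix a nondecreasing $\beta\in C^k(\R_+)$ with $\beta(r)=(r-1)_+^{k+1}$ for $r\leq3/2$ and $\beta(r)=1$ for $r\geq2$. Fix a smooth $\chi:\R^n\to[0,1]$ that equals $1$ on $\B_2$ and is supported in $\B_3$. Fix a smooth $2$-periodic $S:\R\to[-1,1]$ that vanishes only on $\Z$ and satisfies $S(t)=(-1)^l(t-l)$ for $|t-l|\leq1/4$, $l\in\Z$. Put
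\[G(z)=z_n\beta(\norm z),\qquad\sigma(z)=S(z_1/w),\]
\[F_0=w^k\big(G+\kappa\chi\,(\sigma^3+z_n\sigma^4)\big),\qquad P=z_n+w\chi\sigma,\]
where $\kappa>0$ is a constant with $16\kappa\sup|\partial_n\chi|\leq1$.

The lattice $w\Z\times(3\rho\Z)^{n-2}\subset\R^{n-1}$ has $Q\geq cw^{-1}\rho^{2-n}\geq c\rho/\ell$ points of norm at most $1/4$. List them $Q$-periodically as $b_1,b_2,\dots$. Fix $C_1\geq1$, independent of $\eps$, with $C_1Q\ell\geq3\rho$, and set
\[a_i=(b_i,\,C_1\ell i)\in\B_{1/2},\qquad1\leq i\leq1/(4C_1\ell).\]
These points are $3\rho$-separated. Suppose that $a_i$ has first coordinate $lw$, and let $e=(-1)^le_1$. On $\B(a_i;\rho)$ we have $G=0$, $\chi=1$, $|\sigma|\leq1/4$ and $w\sigma=\ip e{z-a_i}$. So we may dent $P$ at $a_i$ in the direction $e$. Let $\tilde P$ be the result of all the dents, and put
\[F=F_0+\eps\tilde P,\qquad\mu=w^k+\eps.\]
Property (i) holds because $\eps\leq w^k\leq1$. Property (iii) holds because $F(a_i)=C_1\eps\ell i$ and $\norm{\nabla F(a_i)}=\eps\ell$.

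\emph{Derivatives.} Outside $\B_2$, the choice of $\kappa$ gives $\partial_nF\geq w^k/2\geq\eps$ for small $\eps$. In $\B_2$, outside the dents,
\begin{align}
\partial_nF&=w^k(\partial_nG+\kappa\sigma^4)+\eps\geq\eps,\label{dn}\\
\partial_1F&=w^k\partial_1G+\big(\kappa w^{k-1}\sigma^2(3+4z_n\sigma)+\eps\big)S'(z_1/w).\label{d1}
\end{align}
In a dent with direction $e$ we have $\partial_e\tilde P>0$ and
\begin{equation}\label{de}
\partial_eF_0\geq2\kappa w^{k-1}\sigma^2,\qquad|F_0|\leq w|\sigma|\,\partial_eF_0.
\end{equation}
In particular, $F$ has no critical points. To prove (ii), let $z\in\B_3$ satisfy $\norm{\nabla F(z)}\leq s$.

\emph{The range $s\leq2^{-8}\eps$.} The point $z$ lies in the dent at some $a_i$. By \eqref{de} and \eqref{rel},
\[w|\sigma|\leq C\sqrt{s/w^{k-3}}=C\ell\sqrt{s/\eps}.\]
By \eqref{dent} and \eqref{de}, $|F(z)-F(a_i)|\leq w|\sigma|\,\partial_eF(z)\leq C\ell s\sqrt{s/\eps}$. There are at most $1/\ell$ dents, so \eqref{small} holds again.

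\emph{The range $2^{-8}\eps<s\leq c_0w^k$,} where $c_0$ is a small constant. Put $\tau=s/w^k$ and $\alpha=1/(2k+2)\leq1/8$. The point $z$ lies in $\B_2$. Suppose first that it is outside the dents. By \eqref{dn},
\[\partial_nG=\beta+z_n^2\beta'/\norm z\leq\tau\quad\text{and}\quad\kappa\sigma^4\leq\tau,\]
where the term with $\beta'$ is read as zero on $\B_1$. Hence $\norm z\leq3/2$, and so $\beta'=(k+1)\beta^{k/(k+1)}$. It follows that
\[\norm{\nabla G}\leq\beta+2\beta'\leq C\tau^{3/4},\qquad G^2=\frac{z_n^2\beta'\,\beta^{1+2\alpha}}{k+1}\leq C\tau^{2+2\alpha}.\]
As $\sigma$ is small, $|S'(z_1/w)|=1$ and $3+4z_n\sigma\geq2$. Then \eqref{d1} gives $\sigma^2\leq C\tau^{3/4}$. If instead $z$ lies in a dent, then $G=0$, and \eqref{de} gives the same bound on $\sigma^2$. In both cases $|G|+|\sigma|^3\leq C\tau^{1+\alpha}$, so
\[|\mathcal A_F(s)|\leq Cw^k(s/w^k)^{1+\alpha}+C\eps.\]

\emph{The range $s>c_0w^k$.} Here $|\mathcal A_F(s)|\leq|F(\B_3)|\leq Cw^k$.

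Each of the three bounds has a bounded integral against $s^{-2}ds$ over its range. This proves (ii).
\end{proof}

\end{document}
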